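# A Short Proof of the Randomized Bound for the Loop Cutset Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker, Bar-Yehuda and Geiger state that a minimum weight loop cutset of size $k$, in a network with $n$ vertices, can be found in $O(c\,6^k kn)$ steps with probability at least $1-(1-6^{-k})^{c6^k}$. We prove this bound with one exchange argument and one count. Our algorithm changes the graph only by deleting vertices, and a single guess succeeds with probability at least $5^{-k}$. The same two lemmas prove the accompanying bound on expected weight, with factor 5 in place of 6. We select vertices by a different rule from the original one. Some change is necessary: we show that the correct constant for the original rules is 8.

## 1 Introduction

Inference by Pearl's method of conditioning [Pe86] begins with the choice of a loop cutset, and its cost is exponential in the weight of that cutset. Choosing a lightest one reduces to the *Weighted Feedback Vertex Set (WFVS) Problem*. A feedback vertex set (FVS) of an undirected graph is a set of vertices that meets every cycle, and the problem asks for one of minimum total weight.

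The main theorem of Becker, Bar-Yehuda and Geiger [BBG99, BBG00, Theorem 3] gives two guarantees for random algorithms. The first is that a minimum weight FVS of size $k$ is found in $O(c\,6^k kn)$ steps with probability at least $1-(1-6^{-k})^{c6^k}$. The second is that one guess, under another distribution, has expected weight at most six times the minimum.

Their proof repeatedly transforms the graph into a *branchy* graph by bypassing vertices of degree two and extracting self-loops. A chain of three counting lemmas is then used to show that every FVS carries a sixth of the total degree. The middle lemma is false, and both guarantees fail for the original selection rules (Section 4). Later arguments along these lines have larger constants. Włodarczyk [Wl24] sketches a factor of 10, and Kundu et al. [KNRSSS26] obtain $8^k$ for an exact-weight variant.

Bases below 6 are known through more elaborate methods. Chen et al. [CFLLV08] obtain $O(5^k kn^2)$ steps by iterative compression and branching. Agrawal et al. [AKLS16] obtain $3.619^k n^{O(1)}$ by also using weighted matroid parity. For approximation alone, a deterministic factor of 2 is known [BG96, BBF99].

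We prove both guarantees, including the linear dependence on $n$, without branchy graphs, compression or matroid parity. The idea is that a vertex of degree two is needed only if it is the lightest vertex of some cycle, and that the number of such vertices is at most the cycle rank. The other vertices of degree two can stay in the graph, since we never select them.

Several ingredients are borrowed. The scheme of repeated guesses, and the division of selection probabilities by weights, are from [BBG99]. Our calculation of expected weight follows [BBG99, Wl24]. The exchange in Lemma 1 is the usual one for spanning trees [Kr56]. The first inequality of Lemma 2 is standard in the 2-approximation algorithms [BBF99, CGHW98]. Li and Nederlof [LN20] sample by a shifted degree in unweighted graphs that have many edges relative to $k$. Our contribution is the restriction of the sampling to the candidates defined in Section 3.1.

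Section 2 recalls the reduction from loop cutsets. Section 3 contains the algorithms and the whole proof. Section 4, on which the proof does not depend, treats the original selection rules.

## 2 Background: The loop cutset problem

Let $D$ be the directed acyclic graph of a Bayesian network. The weight $w(v)>0$ of a vertex is the logarithm of its domain size. A *loop* is a subgraph of $D$ that becomes a cycle when directions are ignored. A vertex of a loop is *allowed* unless both of its edges in the loop point into it. A *loop cutset* is a set containing an allowed vertex of every loop.

We use the reduction of [BGNR94]. The undirected *splitting graph* $D_s$ has an edge $v_{\rm in}v_{\rm out}$ for each vertex $v$ of $D$, and an edge $u_{\rm out}v_{\rm in}$ for each edge $u\to v$. Give $v_{\rm out}$ the weight $w(v)$, and give $v_{\rm in}$ a weight exceeding the total weight of $D$. The out-vertices form a FVS, so a minimum weight FVS contains no in-vertex.

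A set $S$ is a loop cutset exactly when $S_{\rm out}=\{v_{\rm out}:v\in S\}$ is a FVS of $D_s$. Indeed, each loop yields a cycle whose out-vertices correspond to its allowed vertices. Conversely, a shortest cycle of $D_s-S_{\rm out}$ has no chord, so $v_{\rm in}$ and $v_{\rm out}$ are consecutive whenever both lie on it. Merging these pairs gives a loop with no allowed vertex in $S$.

Thus optimal solutions of the two problems correspond, with equal sizes and weights, and the number of vertices only doubles.

## 3 Algorithms for the WFVS problem

Let $G=(V,E)$ have $n$ vertices and weights $w:V\to\mathbb R^+$. We assume that $G$ has no self-loops and at most two parallel edges between any two vertices. One pass over the input ensures this, since a vertex with a self-loop is in every FVS and further parallel edges are irrelevant. Arithmetic operations and random choices count as single steps.

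The degree $d(v)$ is the number of edges at $v$. A vertex is a *leaf*, a *linkpoint* or a *branchpoint* if its degree is at most 1, exactly 2 or at least 3, respectively. Removing a leaf destroys no cycle, and a nonempty graph without leaves has a cycle.

### 3.1 The basic lemmas

Order the vertices by increasing weight, breaking ties by index. Call a vertex *light* if it is the first vertex, in this order, of some cycle. Let $B$ be the set of branchpoints. Let $U$ be the set of *candidates*, namely the vertices that are branchpoints or are light.

**Lemma 1** *Let $G$ have no leaves. Every FVS $F$ of $G$ can be replaced by a FVS contained in $U$ that is neither larger nor heavier.*

**Proof.** Suppose $v\in F\setminus U$. Since $v$ has degree 2, returning it to the forest $G-F$ creates at most one cycle. If it creates none, drop $v$ from $F$. Otherwise replace $v$ by the first vertex of that cycle, which precedes $v$ because $v$ is not light. Either step gives a FVS that is neither larger nor heavier. The sum of the positions of the vertices of $F$ in the order decreases, so the process ends. □

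The *cycle rank* of a graph with $\kappa$ components is $r=|E|-|V|+\kappa$. It is zero for forests and positive otherwise. Deleting a vertex $v$ lowers it by $d(v)-q$, where $q$ is the number of components of $G-v$ adjacent to $v$. Hence the drop is at least 1 if $v$ lies on a cycle, and it never exceeds $\max(d(v)-1,0)$. Write

$$\mu(v)=d(v)-1,\qquad \mu(S)=\sum_{v\in S}\mu(v).$$

**Lemma 2** *Let $G$ have no leaves, and let $F$ be a FVS of $G$. Then*

$$\mu(F)\ge r,\qquad \mu(B)\le 4r,\qquad \mu(U)\le 5r.$$

**Proof.** Deleting the vertices of $F$ one at a time brings the cycle rank to zero, and deleting $v$ lowers it by at most $\mu(v)$. So $\mu(F)\ge r$.

Since $d-1\le 2(d-2)$ for $d\ge3$, and all vertices outside $B$ have degree 2,

$$\mu(B)\le 2\sum_{v\in V}(d(v)-2)=4(|E|-|V|)\le 4r.$$

Finally, delete the light vertices from $G$ in increasing order. When the turn of $v$ comes, a cycle in which $v$ is first is still intact, so the cycle rank drops. Hence there are at most $r$ light vertices. Each vertex of $U\setminus B$ is light and has $\mu(v)=1$, so $\mu(U)\le 4r+r$. □

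### 3.2 The weighted algorithms

By the two lemmas, a candidate chosen with probability proportional to $\mu$ lies in a suitable optimal solution with probability at least $1/5$. This is the selection rule of the first algorithm. Its test $r\ge5j$ serves only to save time when the cycle rank is large. In both algorithms below, $r$, $B$, $U$ and $\mu$ refer to the graph left after Step 1.

**ALGORITHM CycleGuessI$(G,j)$**

**Input:** *A weighted graph $G$ and an integer $j\ge0$.*
**Output:** *A FVS with at most $j$ vertices, or "Fail".*

1. Remove leaves until none remains. If $G$ is empty, return $\emptyset$.
2. Set $P\leftarrow B$ if $r\ge5j$, and $P\leftarrow U$ otherwise. If $j=0$ or $P=\emptyset$, end the whole guess with "Fail".
3. Pick $v\in P$ with probability $\mu(v)/\mu(P)$.
4. Return $\{v\}\cup{}$CycleGuessI$(G-v,j-1)$.

The algorithm RepeatedCycleGuess$(G,c,j)$ makes $\lceil c\,5^j\rceil$ independent calls to CycleGuessI$(G,j)$ and returns the lightest set found, if there is one. As in [BBG99, BBG00], the size bound is part of the input.

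**ALGORITHM CycleGuessII$(G)$**

**Input:** *A weighted graph $G$.*
**Output:** *A FVS.*

1. Remove leaves until none remains. If $G$ is empty, return $\emptyset$.
2. Pick $v\in U$ with probability proportional to $\mu(v)/w(v)$.
3. Return $\{v\}\cup{}$CycleGuessII$(G-v)$.

Any set returned by either algorithm is a FVS, because only the selected vertices destroy cycles.

**Theorem 3** *Let $G$ be a weighted graph with $n$ vertices that has a minimum weight FVS of size $k\ge1$, and let $c\ge1$.*

*a) RepeatedCycleGuess$(G,c,k)$ takes $O(c\,5^k k^3n)$ steps, and hence $O(c\,6^k kn)$ steps. It returns a minimum weight FVS with probability at least*

$$1-(1-5^{-k})^{c5^k}\ \ge\ 1-(1-6^{-k})^{c6^k}.$$

*b) CycleGuessII$(G)$ returns, in polynomial time, a FVS whose expected weight is at most five times the minimum.*

**Proof of (a).** We show by induction on $j$ that if $G$ has a FVS $F$ with $|F|\le j$, then CycleGuessI$(G,j)$ returns a set of weight at most $w(F)$ with probability at least $5^{-j}$.

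This is clear for forests, which covers $j=0$. Otherwise restrict $F$ to the graph left after Step 1, where $r\ge1$. By Lemma 1 we may assume $F\subseteq U$. Now apply Lemma 2.

- If $P=U$, then $\mu(F\cap P)\ge r\ge\mu(P)/5$.
- If $r\ge5j$ and $P=B$, the linkpoints of $F$ contribute at most $j$ to $\mu(F)$, so $\mu(F\cap P)\ge r-j\ge4r/5\ge\mu(P)/5$.

In both cases $P$ is nonempty, and $v\in F$ with probability at least $1/5$. For each such $v$, the set $F\setminus\{v\}$ is a FVS of $G-v$ of size at most $j-1$, and the induction hypothesis completes the step.

Independent repetition gives the first probability bound. The second follows because $(1-1/x)^x$ increases for $x\ge1$.

It remains to count steps. Since $G$ is a forest together with $k$ more vertices, $|E|\le n+2kn$. Removing leaves, computing $r$ and $B$, and picking $v$ each take $O(kn)$ steps.

To list the light vertices, take a copy of the graph and repeatedly delete the first vertex that lies on a cycle. Every deleted vertex is light. Conversely, the earliest deletion from any cycle removes its first vertex, so every light vertex is deleted. There are at most $r$ deletions. Each takes $O(kn)$ steps, with no sorting, because a vertex lies on a cycle exactly when one of its edges is not a bridge, and all bridges can be found in linear time [Ta74].

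The list is needed only when $r<5j\le5k$. So each level of the recursion takes $O(k^2n)$ steps, and each guess takes $O(k^3n)$. Finally, $k^2 5^k=O(6^k)$. □

**Proof of (b).** The procedure just described lists $U$ in polynomial time. Let $\mathrm{opt}(G)$ be the minimum weight of a FVS. We use induction on the number of vertices, and may assume that $G$ is nonempty and has no leaves. By Lemmas 1 and 2, some minimum weight FVS $F\subseteq U$ satisfies $\mu(U)\le5\mu(F)$.

Put $Z=\sum_{u\in U}\mu(u)/w(u)$, so that $v$ is picked with probability $\mu(v)/(w(v)Z)$. Since $F\setminus\{v\}$ is a FVS of $G-v$,

$$\mathbb E[w(v)]=\frac{\mu(U)}Z,\qquad \mathbb E[\mathrm{opt}(G-v)]\le\mathbb E[w(F\setminus\{v\})]=\mathrm{opt}(G)-\frac{\mu(F)}Z.$$

By induction, the expected weight of the output is at most

$$\frac{\mu(U)}Z+5\Big(\mathrm{opt}(G)-\frac{\mu(F)}Z\Big)\le5\,\mathrm{opt}(G).\qquad\square$$

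Applying part (a) to the splitting graph proves the loop cutset bound in the abstract. If $k$ is unknown, one can run $j=1,2,\ldots$ and keep the lightest set found. The costs grow geometrically, so the same guarantee holds for the set in hand after $O(c\,6^k kn)$ steps.

## 4 The original selection rules

The algorithms of [BBG99] remove leaves, bypass each linkpoint that has a neighbor of no greater weight, and move vertices with self-loops to the output. The remaining graph is branchy: it has no leaves, no self-loops and no two adjacent linkpoints. Version I then picks a vertex with probability proportional to $d(v)$, and Version II with probability proportional to $d(v)/w(v)$. We show that neither attains the constant 6.

Take a path $u_1,\ldots,u_b$ with $b\ge2$. Join a new vertex $f$ to every $u_i$, using two edges for each of $u_1$ and $u_b$, and then subdivide every edge once. Let $G_{b,N}$ consist of $N$ copies of this graph sharing the vertex $f$. Give the subdividing vertices weight 1 and all others weight $1+\epsilon$, where $0<\epsilon<1$.

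No reduction applies to this graph. Its only FVS of size one is $\{f\}$, and any two vertices weigh at least 2. So $\{f\}$ is the unique optimum and $k=1$. The share of $f$ in the total degree is

$$p=\frac{b+2}{8b+4},$$

which tends to $1/8$ as $b$ grows.

**Version I.** A guess with size bound 1 succeeds only by picking $f$. For $b=5$ this has probability $7/44<1/6$, so $6c$ guesses succeed with probability less than the stated $1-(5/6)^{6c}$. The error lies in [BBG99, Lemma 4], which bounds the number of edges avoiding a FVS by twice the number leaving it. In $G_{5,1}$ these numbers are 15 and 7.

**Version II.** Every cycle contains a vertex of weight 1. The reductions preserve this, since such a vertex is bypassed only if it has a neighbor of weight 1. Thus $f$ never acquires a self-loop. After $i<N$ picks that miss $f$, at least $N-i$ copies are intact and the degree of $f$ has not grown. So another pick is made, and it is $f$ with probability at most $pN/(N-i)$.

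As $N\to\infty$, the lower limit of the expected number of picks is therefore at least $\sum_{t\ge0}(1-p)^t=1/p$. Each pick weighs at least 1, while the optimum is $1+\epsilon$. For suitable $b$, $N$ and $\epsilon$, the expected ratio thus exceeds any given number below 8.

**The constant 8 is attained.** Let $F$ be a FVS of a branchy graph, with degree sum $d(F)$. Put $X=V\setminus F$, and let $E_X$ be the set of edges within $X$. Let each $v\in X$ give $1/d(v)$ to each of its edges. An edge of $E_X$ receives at most $\frac12+\frac13$, and an edge between $X$ and $F$ at most $\frac12$. Hence

$$|E_X|\le|X|\le\tfrac56|E_X|+\tfrac12d(F).$$

This gives $|E_X|\le3d(F)$, and so $2|E|\le8d(F)$, in agreement with the probability $1/8$ in [KNRSSS26]. A bypassed linkpoint can be exchanged for a neighbor that is no heavier, and a vertex with a self-loop is in every FVS. The two inductions of Section 3.2 therefore apply to the original rules with 8 in place of 5.
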